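# Stochastic Causal Models: A Descriptive Perspective on the Moduli Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Fong organised the stochastic models of a causal theory into a category, factored each morphism into a coarse graining and an embedding, and proposed a moduli problem for these models. We determine how hard the resulting classification problems are, for standard Borel outcome spaces and any causal structure with at least one arrow. Isomorphism is a complete $\mathbf\Sigma^1_2$ equivalence relation and embeddability is a complete $\mathbf\Sigma^1_2$ quasi-order. Both already hold for one coin whose bias is a $C^\infty$ function of a uniform cause, among models that induce equivalent Bayesian networks. Coarse graining of general models is a complete $\mathbf\Sigma^1_3$ quasi-order. We also construct two computable smooth coins for which the existence of a coarse graining is independent of ZFC, if ZFC is consistent. Finally, we discard null sets. The existence of a morphism then becomes a complete analytic quasi-order, and variable-by-variable equivalence of Bayesian networks is exactly as hard as conjugacy of measure-preserving actions of the free group on two generators.

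# Introduction

Two people who model the same experiment will rarely label its outcomes in the same way. To compare their work we must decide whether one model is a relabelling of the other, a part of it, or a simplification of it. For finite models this is a finite search. For continuous models we might hope to compute invariants and compare those.

Fong's dissertation [7] gives these questions a precise form. It attaches to each causal structure a category of *stochastic causal models*, and describes these as slight generalisations of Bayesian networks. A network records a joint distribution, whereas a model also records what each mechanism does on every possible input. Theorem 5.1 of [7] factors every morphism into a coarse graining followed by an embedding. The dissertation closes by proposing to continue this characterisation through families and moduli of models, taken up to equivalence of their induced networks.

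In what follows we find how far such a characterisation can go. Each relation involved has an upper bound on its complexity, obtained by counting the quantifiers in its definition. For morphisms, embeddings, isomorphisms and coarse grainings, we show that one causal arrow is enough to attain this bound.

### Overview of the literature

We draw on three bodies of work. The first is the categorical study of maps between causal models, begun in [7] and continued by Rischel and Weichwald [15] and by Lorenz and Tull [12], among others. To our knowledge it has not addressed classification.

The second is classification modulo null sets. Rokhlin [16] gave complete invariants for a real function on a standard probability space, and Vershik [17] treated functions of several variables. In the other direction, Hjorth [9] proved that conjugacy of measure-preserving transformations is not Borel and admits no classification by countable structures. Foreman, Rudolph and Weiss [6] proved non-Borelness for ergodic transformations. All these relations are analytic. Louveau and Rosendal [13] developed the theory of complete analytic quasi-orders, and we shall use an example due to Calderoni and Thomas [2].

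The third, and the closest to our main theorem, is classification by everywhere-defined Borel maps. Adams and Kechris [1] used Borel uniformisation to show that reducibility of countable Borel equivalence relations is $\mathbf\Sigma^1_2$-complete as a set of pairs. Gao [8] showed that every *analytic* equivalence relation reduces to their bireducibility. Clemens [3] proved that conjugacy of Borel automorphisms is $\mathbf\Sigma^1_2$-complete, again as a set of pairs. We prove the stronger kind of completeness, in which every $\mathbf\Sigma^1_2$ equivalence relation reduces to ours, and we prove it for smooth functions. That level sets can encode analytic sets goes back to Mazurkiewicz and Sierpiński [14]; see D'Aniello and Darji [4] for differentiable functions.

### Outline

Chapter 1 fixes terminology and proves the upper bounds. Chapter 2 represents any $\mathbf\Sigma^1_2$ quasi-order by fibre-preserving Borel maps, and Chapter 3 realises the fibres as level sets of smooth functions. Chapter 4 treats coarse grainings. In Chapter 5 we discard null sets and return to the moduli problem as it was proposed.

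### New contributions

Fix a causal structure with at least one arrow, and consider models whose outcome spaces are standard Borel. We prove the following.

| Relation between two models | Exact complexity | Result |
|---|---|---|
| equivalent networks, variable by variable | that of conjugacy of $F_2$-actions | 5.2 |
| a morphism exists almost everywhere | complete $\mathbf\Sigma^1_1$ quasi-order | 5.3 |
| a morphism exists | complete $\mathbf\Sigma^1_2$ quasi-order | 2.4 |
| an embedding exists | complete $\mathbf\Sigma^1_2$ quasi-order | 3.2 |
| isomorphism | complete $\mathbf\Sigma^1_2$ equivalence relation | 3.2 |
| a coarse graining exists | complete $\mathbf\Sigma^1_3$ quasi-order | 4.1 |

The main result is Theorem 3.2. Its models have a uniform cause in $[0,1]$, a binary effect and a $C^\infty$ mechanism, and they all induce equivalent Bayesian networks. Thus the models lying over a single network can be as hard to classify as all standard Borel models together. We know of no earlier isomorphism problem shown to be complete among $\mathbf\Sigma^1_2$ equivalence relations.

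The independence result, Theorem 4.2, uses models of the same smooth form. The other lower bounds use Borel models that are not smooth, and those of Chapter 5 are short reductions from [2] and [9].

# Chapter 1. Preliminaries on Models and Classification

In this chapter we recall the category of interest and say what it means to classify its objects. We write $\Omega=2^{\mathbb N}$ and $\mathcal N=\mathbb N^{\mathbb N}$.

## 1.1 The category of stochastic causal models

A *causal structure* $G$ is a finite directed acyclic graph, with vertex set $V$. A *model* $P$ assigns to each vertex $v$ a measurable space $Pv$ and a stochastic map
$$P[v|\mathrm{pa}(v)]\colon \prod_{u\in \mathrm{pa}(v)}Pu\longrightarrow Pv,$$
called its *mechanism*. Running the mechanisms in order gives the *prior* $P[V]$, a joint distribution which together with $G$ forms the induced Bayesian network. Throughout, every $Pv$ is standard Borel. These models form a full subcategory of the category studied in [7].

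By [7, §§2.4, 5.1], a *morphism* $P\to Q$ amounts to Borel functions $\alpha_v\colon Pv\to Qv$ such that
$$(\alpha_v)_*\,P[v|\mathrm{pa}(v)](x)=Q[v|\mathrm{pa}(v)](\alpha_{\mathrm{pa}(v)}x) \tag{1}$$
for every $v$ and every outcome $x$ of its parents. It is an *embedding* if each $\alpha_v$ is injective, and a *coarse graining* if each is surjective. It is an isomorphism exactly when each is bijective.

**Definitions 1.1** (Almost morphism, equivalence). Borel functions $\alpha_v$ form an *almost morphism* if (1) holds for almost every $x$ under the prior. The models $P$ and $Q$ are *equivalent* if there are Borel functions $\alpha_v$, each invertible modulo null sets, whose product carries $P[V]$ to $Q[V]$.

This is the equivalence proposed in [7], with the maps understood to act variable by variable. Without that understanding, the masses of the atoms of $P[V]$ would be a complete invariant and $G$ would play no role. Since conditionals are unique almost everywhere, an equivalence is an almost morphism.

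Our lower bounds are all proved for the structure $A\to B$. They transfer to any $G$ with an arrow by giving the other vertices one-point spaces.

**Example 1.2** (Coins). A *coin* is a model of $A\to B$ with $PB=\{0,1\}$, in which $B=1$ has probability $f(A)$ for a Borel function $f\colon PA\to(0,\frac12)$, the *bias*. In a morphism between coins, $\alpha_B$ can be neither constant nor the transposition, because of the range of the biases. A morphism from a coin of bias $f$ to one of bias $g$ is therefore a prior-preserving Borel function $\alpha$ with
$$g\circ\alpha=f\quad\text{everywhere.}$$
If $PA=[0,1]$ with Lebesgue measure and $f$ is $C^\infty$, we call the model the *smooth coin* $P_f$.

## 1.2 Families and complete relations

A subset of a standard Borel space is $\mathbf\Sigma^1_1$, or *analytic*, if it is a projection of a Borel set. The $\mathbf\Pi^1_n$ sets are the complements of the $\mathbf\Sigma^1_n$ sets, and their projections are the $\mathbf\Sigma^1_{n+1}$ sets. A *quasi-order* is a reflexive, transitive relation. A relation $R$ *reduces* to $R'$ if there is a Borel function $r$ with $xRy\iff r(x)R'r(y)$.

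**Definitions 1.3** (Family, complete relation). A *family* $(P_z)_{z\in Z}$ over a standard Borel space $Z$ is given by Borel subsets of $Z\times\Omega$, with sections $P_zv$, and mechanisms $P_z[v|\mathrm{pa}(v)](x)$ that are Borel in $(z,x)$. Any standard Borel space may be used in place of $\Omega$.

A relation between models is $\mathbf\Sigma^1_n$ if it defines a $\mathbf\Sigma^1_n$ subset of $Z\times Z$ for every family. It is a *complete* $\mathbf\Sigma^1_n$ quasi-order if, in addition, every $\mathbf\Sigma^1_n$ quasi-order on $\Omega$ arises in this way from some family. Complete equivalence relations are defined likewise.

Families pull back along Borel functions, and every standard Borel space embeds in $\Omega$. So this is the usual notion of completeness under Borel reduction.

A *tree* is a nonempty subset of $\mathbb N^{<\mathbb N}$ closed under initial segments. It is *well-founded* if it has no infinite branch. We use four facts from Kechris [11].

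* **(F1)** An injective Borel function between standard Borel spaces has Borel image and Borel inverse (15.2).
* **(F2)** Every Borel subset of a Polish space is the image of a closed subset of $\mathcal N$ under a continuous bijection (13.7).
* **(F3)** Every $\mathbf\Pi^1_1$ set has the form $\{x: T(x)\text{ is well-founded}\}$ for a Borel tree-valued function $T$ (27.1).
* **(F4)** If $D\subseteq X\times Y$ is analytic, then so is $\{(\mu,x,r):\mu(D_x)>r\}$, where $\mu$ ranges over probability measures on $Y$ (29.26).

## 1.3 Codes and upper bounds

To quantify over Borel functions we use a version of the usual Borel codes. Fix a computable list $O_0,O_1,\dots$ of the clopen subsets of $\Omega$.

**Definitions 1.4** (Code, evaluation). A *code* is a tree $S$ containing every sequence $\langle n\rangle$ of length one. An *evaluation* of $S$ at $b\in\Omega$ is a function $e\colon S\to\{0,1\}$ such that

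1. a leaf with last entry $i$ has value $1$ exactly when $b\in O_i$;
2. any other node has value $1$ exactly when one of its children has value $0$.

Its *output* is the sequence $(e\langle n\rangle)_n\in\Omega$.

Extending $e$ by zero and enumerating $\mathbb N^{<\mathbb N}$, we regard $e$ as a point of $\Omega$. Being an evaluation is a Borel condition on $(S,b,e)$. If $S$ is well-founded, induction shows that there is exactly one evaluation at each $b$ and that it is Borel in $b$. We write $\varphi_S(b)$ for its output.

Every Borel function $\Omega\to\Omega$ is some $\varphi_S$. Indeed, the sets computed at non-leaf nodes of well-founded trees include the clopen sets and are closed under $(D_n)\mapsto\bigcup_n(\Omega\setminus D_n)$. They therefore include all Borel sets, and we attach a tree for the $n$th coordinate at $\langle n\rangle$.

**Proposition 1.5.** *For any causal structure, the existence of an almost morphism is $\mathbf\Sigma^1_1$. The existence of a morphism, an embedding or an isomorphism is $\mathbf\Sigma^1_2$. The existence of a coarse graining is $\mathbf\Sigma^1_3$.*

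*Proof.* Read "$y=\varphi_S(x)$" as the analytic condition that some evaluation of $S$ at $x$ has output $y$. Codes $(S_v)$ describe a morphism $P_z\to P_{z'}$ exactly when:

* each $S_v$ is well-founded;
* whenever $x\in P_zv$ and $y=\varphi_{S_v}(x)$, we have $y\in P_{z'}v$;
* whenever $x,y$ are outcomes of the parents of $v$ in the two models, with $y_u=\varphi_{S_u}(x_u)$ for each parent $u$, we have for every $i$
$$P_z[v|\mathrm{pa}(v)](x)\big(\varphi_{S_v}^{-1}O_i\big)\le P_{z'}[v|\mathrm{pa}(v)](y)(O_i).$$

The inequalities suffice because the clopen sets are closed under complement. All three conditions are $\mathbf\Pi^1_1$, the last by (F4). Injectivity is also $\mathbf\Pi^1_1$, as is the condition that two coded functions be mutually inverse. Surjectivity is $\mathbf\Pi^1_2$. Quantifying over the codes gives the last two claims.

For the first, let $q\in\mathbb N^{\mathbb N\times\mathbb N}$ and put $\psi_q(x)(n)=\limsup_k 1_{O_{q(n,k)}}(x)$. This is Borel in $(q,x)$. Given a probability measure, every Borel function agrees almost everywhere with some $\psi_q$, by approximating Borel sets with clopen sets. Changing $\alpha_v$ on a null set of the prior does not affect whether (1) holds almost everywhere. Finally, it is a Borel condition on $(z,z',(q_v))$ that the $\psi_{q_v}$ land in $P_{z'}v$ and satisfy (1) almost everywhere. ∎

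# Chapter 2. Borel Bundles

A morphism of coins sends each level set of one bias into the corresponding level set of the other. In this chapter we study that requirement by itself, with no measure present.

## 2.1 The bundle of evaluations

A *bundle* is a standard Borel space $F$ with a Borel function $\pi\colon F\to\Omega$, whose fibres may be empty. A *bundle map* is a Borel function commuting with the projections.

Fix a computable surjection $b\mapsto(S_b,x_b)$ from $\Omega$ onto the pairs consisting of a code and a point of $\Omega$. The *bundle of evaluations* is
$$\mathrm{Ev}=\{(b,e): e\text{ is an evaluation of }S_b\text{ at }b\}.$$
We need two facts about it. Countably many Borel functions cannot evaluate all well-founded codes, but one Borel function can evaluate all codes that are smaller than a given well-founded tree.

**Lemma 2.1.** *Let $g_0,g_1,\dots\colon\Omega\to\Omega$ be Borel. There is a well-founded code $S$ such that, whenever $S_b=S$, the output of the unique evaluation over $b$ differs from every $g_n(b)$.*

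*Proof.* Choose $S$ with $\varphi_S(b)(n)=1-g_n(b)(n)$ for all $b$ and $n$. ∎

A *homomorphism* of trees sends the root to the root and the children of each node to children of its image. A tree with a homomorphism to a well-founded tree is well-founded.

**Lemma 2.2.** *Let $T$ be a well-founded tree. There is a Borel set $H\subseteq\Omega$, a Borel choice of homomorphism $T\to S_b$ for $b\in H$, and a Borel choice of evaluation of $S_b$ at $b$ for $b\notin H$.*

*Proof.* By recursion on $t\in T$, define for all $s\in\mathbb N^{<\mathbb N}$ the Borel sets
$$H_{t,s}=\{b: s\in S_b,\text{ and for each child }t'\text{ of }t\text{ some child }s'\text{ of }s\text{ has }b\in H_{t',s'}\}.$$
Put $H=H_{\varnothing,\varnothing}$. For $b\in H$, build a homomorphism from the root upwards, always taking the least suitable $s'$. This is Borel in $b$.

Let $L_{t,s}=\{b:s\in S_b\}\setminus H_{t,s}$. We claim that on $L_{t,s}$ the part of $S_b$ extending $s$ is well-founded, and that the values of its nodes are Borel in $b$. We use induction on $t$. For $b\in L_{t,s}$ there is a least child $t'$ of $t$ such that $b\in L_{t',s'}$ for every child $s'$ of $s$ in $S_b$. This splits $L_{t,s}$ into countably many Borel pieces. On each piece the inductive hypothesis applies to all children of $s$, and Definitions 1.4 give the value at $s$. Taking $t=s=\varnothing$ finishes the proof. ∎

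## 2.2 The bundles associated to a quasi-order

A natural way to represent a point $x$ of a quasi-order is by the finite chains that lead to it, with a witness for each step. This familiar device builds in transitivity. For a $\mathbf\Sigma^1_2$ quasi-order, however, being a witness is not a Borel condition.

We make it Borel by admitting over $b$ only those witnesses whose trees come with a homomorphism to $S_b$. A given witness is then unavailable over small codes, and there the evaluations provide somewhere else to go. Lemma 2.1 prevents a Borel map from going there every time.

**Theorem 2.3.** *Let $R$ be a $\mathbf\Sigma^1_2$ quasi-order on $\Omega$. There are a standard Borel space $W$ and a Borel set $F\subseteq\Omega\times\Omega\times W$ whose sections $F_x\subseteq\Omega\times W$ satisfy*
$$xRy\iff\text{there is a bundle map }F_x\to F_y .$$

*Proof.* By (F3) there is a Borel function $T$ such that $xRy$ exactly when $T(x,y,z)$ is well-founded for some $z\in\Omega$. A *chain to $x$ over $b$* consists of an integer $n\ge0$, points
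$$p_0=x_b,\ p_1,\ \dots,\ p_n=x\qquad\text{and}\qquad z_1,\dots,z_n$$
of $\Omega$, and homomorphisms $h_i\colon T(p_{i-1},p_i,z_i)\to S_b$ for $1\le i\le n$. This is a Borel condition on all the data. Let $F_x$ be the disjoint union of $\mathrm{Ev}$ and the bundle of chains to $x$.

Suppose $xRy$. Choose $z$ with $T(x,y,z)$ well-founded, and apply Lemma 2.2 to this tree. Define a map $F_x\to F_y$ as follows. It is the identity on $\mathrm{Ev}$. It extends a chain over $b\in H$ by one step, using $y$, $z$ and the chosen homomorphism. It sends a chain over $b\notin H$ to the chosen evaluation. This is a bundle map.

Conversely, let $\theta\colon F_x\to F_y$ be a bundle map. Whenever $x_b=x$, the fibre of $F_x$ over $b$ contains the chain $o_b$ of length zero. Let $g(b)$ be the output of $\theta(o_b)$ if $x_b=x$ and $\theta(o_b)$ is an evaluation, and the zero sequence otherwise. Then $g$ is Borel. Apply Lemma 2.1 with every $g_n=g$ to obtain $S$, and choose $b$ with $(S_b,x_b)=(S,x)$.

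By the choice of $S$, the point $\theta(o_b)$ cannot be an evaluation. It is therefore a chain with $p_0=x$ and $p_n=y$. Each of its trees maps to the well-founded tree $S$, so $p_{i-1}Rp_i$ for every $i$. Hence $xRy$. ∎

**Corollary 2.4.** *If $G$ has an arrow, the existence of a morphism is a complete $\mathbf\Sigma^1_2$ quasi-order.*

*Proof.* Fix a Borel injection $j\colon\Omega\to(\frac14,\frac12)$. Take the coin with cause space $F_x\sqcup\{*\}$ and prior $\delta_*$, with bias $j\circ\pi$ on $F_x$ and $\frac15$ at $*$. By Example 1.2, morphisms between these coins correspond to bundle maps. Proposition 1.5 gives the upper bound. ∎

The next chapter controls level sets only up to countable sets, so we need a version that tolerates these. Write $F^\sharp=F\sqcup(\Omega\times\mathbb N)$ for the bundle with countably many points added to each fibre. We regard $F\times\Omega$ as a bundle through its first factor.

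**Lemma 2.5.** *There is a bundle map $F\to F'$ if and only if there is an injective bundle map $(F\times\Omega)^\sharp\to(F'\times\Omega)^\sharp$. There are bundle maps both ways between $F$ and $F'$ if and only if $(F\times\Omega)^\sharp\cong(F'\times\Omega)^\sharp$.*

*Proof.* Given $\theta\colon F\to F'$, choose a Borel injection $\iota\colon F\times\Omega\to\Omega$. Send $(w,t)$ to $(\theta w,\iota(w,t))$ and fix the added points.

Conversely, let $\theta$ be an injective map between the enlarged bundles. For each $w\in F$ and $n\in\mathbb N$, at most one $t$ has $\theta(w,t)$ equal to the added point $(\pi w,n)$. Call it $t_n(w)$, taking the zero sequence if there is none. By (F1), $t_n$ is Borel. Define $t(w)(n)=1-t_n(w)(n)$. Then $\theta(w,t(w))$ lies in $F'\times\Omega$, and its first coordinate defines a bundle map $F\to F'$.

Finally, apply the Schröder–Bernstein construction to injective bundle maps in both directions. The resulting bijection is Borel by (F1). At each point it agrees with one of the maps or with the inverse of the other, so it preserves fibres. ∎

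# Chapter 3. Smooth Coins

We now place these bundles inside smooth functions. We assemble the graph of a function from a fixed countable stock of arcs, of total width one. Changing the order of the arcs leaves the Bayesian network unchanged up to equivalence, but alters the null set on which the arcs accumulate.

## 3.1 The function associated to a tree

Let $J_n$ be the set of pairs $(s,t)$ of binary strings of length $n$. We call these *nodes of depth $n$*. A *pair tree* is a nonempty set $U\subseteq\bigcup_nJ_n$ closed under simultaneous restriction. Its infinite branches form a closed set $[U]\subseteq\Omega\times\Omega$, which is a bundle through the first coordinate. The set of pair trees carries the product topology.

Let $\Omega_\infty$ be the set of sequences with infinitely many ones. It has countable complement in $\Omega$ and is computably homeomorphic to $\mathcal N$. We say that $U$ *presents* the bundle $F$ if
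$$[U]\cap(\Omega\times\Omega_\infty)\cong F^\sharp .$$

**Proposition 3.1.** *There is a continuous map $U\mapsto f_U$ from pair trees to $C^\infty[0,1]$, with $\frac14\le f_U<\frac12$ and with $f_U$ computable when $U$ is, such that:*

1. *all the coins $P_{f_U}$ are equivalent;*
2. *if $U,U'$ present $F,F'$, then there is an embedding, a coarse graining or an isomorphism $P_{f_U}\to P_{f_{U'}}$ exactly when there is, respectively, an injective, surjective or bijective bundle map $F^\sharp\to F'^\sharp$.*

*Proof.* We first use $U$ to arrange *all* the nodes into a rooted tree. For $(s,t)\in J_n$ and bits $i,j$, let
$$\text{the parent of }(si,tj)\text{ be }\begin{cases}(s,t)&\text{if }(si,tj)\in U,\\ (s,0^n)&\text{otherwise.}\end{cases}$$
Call $i$ the *type* of this child.

Consider an infinite path from the root. If infinitely many of its nodes lie in $U$, then all do, and it is a branch of $U$. Otherwise the second string is $0^n$ at all large depths $n$, and hence at all depths. Conversely, every sequence of either kind is a path. So the infinite paths correspond to the points of
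$$[U]\cup(\Omega\times\{0^{\mathbb N}\}). \tag{2}$$

Next we lay the nodes out along the interval. Each node of depth $n$ has a *rising* and a *falling* interval, both of length $\lambda_n=\frac14 8^{-n}$. We call these its *arcs*. The arcs of depth at least $n$ have total length $\sum_{m\ge n}2\cdot4^m\lambda_m=2^{-n}$.

Give each node $\nu$ an interval $I_\nu$ whose length is the total length of the arcs of $\nu$ and its descendants. The root receives $[0,1)$. Recursively, cut $I_\nu$ into the following pieces, from left to right, each closed on the left and open on the right:

* the intervals of the children of type $0$, in lexicographic order;
* the rising arc of $\nu$;
* the intervals of the children of type $1$, in lexicographic order;
* the falling arc of $\nu$.

Add the point $1$ to the falling arc of the root.

Let $Z_U$ be the set of points on no arc. It is null, and each of its points lies in the intervals of a unique infinite path. Conversely, the intervals along an infinite path have exactly one common point. Indeed, their lengths tend to zero, and each contains the closure of the next because the falling arc comes last. Thus $Z_U$ is in Borel bijection with (2).

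Now we define the function. Fix a computable smooth $\rho\colon\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has positive derivative on $(0,1)$. If $\nu$ has depth $n$, and its rising and falling arcs begin at $a_\nu$ and $a'_\nu$, put
$$g_\nu(a)=\rho\Big(\frac{a-a_\nu}{\lambda_n}\Big)-\rho\Big(\frac{a-a'_\nu}{\lambda_n}\Big).$$
This vanishes outside $I_\nu$, and equals $i$ on the interval of each child of type $i$. With $\epsilon_n=10^{-(n+1)^2}$, let
$$f_U=\frac14+\sum_{n\ge0}\epsilon_n\sum_{\nu\in J_n}g_\nu .$$
The intervals $I_\nu$ of a given depth are disjoint, so $\frac14\le f_U<\frac12$. The $k$th derivative of the $n$th term is bounded by a constant, depending only on $k$, times $\epsilon_n\lambda_n^{-k}$. These bounds are summable, so $f_U$ is smooth and the series converges in $C^\infty$ uniformly in $U$.

The left end of an arc is the total length of the arcs preceding it. If $U$ and $U'$ agree up to depth $n$, their arcs of depth at most $n$ occur in the same order, so the positions of these arcs differ by at most $2^{-n}$. This proves continuity and computability.

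Define $c(b)=\frac14+\sum_nb(n)\epsilon_n$, for finite as well as infinite binary sequences $b$. Then $c$ is a homeomorphism of $\Omega$ onto a set $C$. This set is null, being covered by $2^n$ intervals of length $2\epsilon_n$ for each $n$.

On the arcs of $\nu=(s,t)\in J_n$ we have $f_U=c(s)+\epsilon_ng_\nu$. Up to translation of the arc, this does not depend on $U$. Translating each arc from its position for $U$ to its position for $U'$ therefore gives a measure-preserving Borel bijection
$$\tau\colon[0,1]\setminus Z_U\to[0,1]\setminus Z_{U'},\qquad f_{U'}\circ\tau=f_U .$$
This proves (1).

For (2), regard $N_U=f_U^{-1}(C)$ as a bundle with projection $c^{-1}\circ f_U$. At the point of $Z_U$ corresponding to $(b,t)$, the function $f_U$ takes the value $c(b)$. So $Z_U$ is a sub-bundle of $N_U$, isomorphic to the bundle of infinite paths. On each arc $f_U$ is injective, with nonzero derivative in the interior. Hence each arc meets each fibre of $N_U$ at most once, and $N_U$ is null.

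If $U$ presents $F$, it follows that $N_U\cong F^\sharp\sqcup Y$ for some Borel set $Y\subseteq\Omega\times\mathbb N$. Here $Y$ accounts for the points on arcs, and for the paths whose second coordinate is outside $\Omega_\infty$. Enumerating each fibre in order shows that $(\Omega\times\mathbb N)\sqcup Y\cong\Omega\times\mathbb N$. Thus $N_U\cong F^\sharp$.

A morphism $P_{f_U}\to P_{f_{U'}}$ preserves the bias. It therefore restricts to a bundle map $N_U\to N_{U'}$, which is injective or surjective if the morphism is. Conversely, extend a bundle map $N_U\to N_{U'}$ by $\tau$, which is a bijection between the complements. The extension preserves the bias, and it preserves Lebesgue measure because $N_U$ is null. It is injective or surjective if the bundle map is. ∎

## 3.2 Embeddings and isomorphisms

We can now prove the main theorem.

**Theorem 3.2.** *For every $\mathbf\Sigma^1_2$ quasi-order $R$ on $\Omega$ there is a continuous map $x\mapsto f_x$ from $\Omega$ to $C^\infty[0,1]$, with $\frac14\le f_x<\frac12$, such that the smooth coins $P_{f_x}$ are all equivalent and*
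$$P_{f_x}\text{ embeds in }P_{f_y}\iff xRy,\qquad\quad P_{f_x}\cong P_{f_y}\iff xRy\text{ and }yRx .$$
*Consequently, if $G$ has an arrow, embeddability is a complete $\mathbf\Sigma^1_2$ quasi-order and isomorphism is a complete $\mathbf\Sigma^1_2$ equivalence relation.*

*Proof.* Take the bundles $F_x$ of Theorem 2.3. The bundles $(F_x\times\Omega)^\sharp$ are the sections of a Borel set $D\subseteq\Omega\times\Omega\times W'$, for a Polish space $W'$. By (F2) there are a relatively closed set $M_0\subseteq\Omega_\infty$ and a continuous bijection $j\colon M_0\to D$. Let
$$M=\{(x,b,t): t\in M_0\text{ and }j(t)\text{ has first two coordinates }(x,b)\}.$$
This is closed in $\Omega\times\Omega\times\Omega_\infty$, and $j$ induces bundle isomorphisms $M_x\cong(F_x\times\Omega)^\sharp$.

Let $K$ be the closure of $M$ in $\Omega^3$. Let $U_x$ consist of those $(s,t)\in J_n$, for $n\geq 0$, such that $(x|_n,s,t)$ extends to a point of $K$. Then $U_x$ is a pair tree depending continuously on $x$, and $[U_x]=K_x$. Since $K_x\cap(\Omega\times\Omega_\infty)=M_x$, this tree presents $F_x\times\Omega$.

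Put $f_x=f_{U_x}$. The displayed equivalences follow from Proposition 3.1, Lemma 2.5 and Theorem 2.3. For the claim about isomorphism, take $R$ to be an equivalence relation. Proposition 1.5 gives the upper bounds. ∎

Some $\mathbf\Sigma^1_2$ equivalence relations are not analytic. Hence smooth coins admit no Borel assignment of complete isomorphism invariants, whether these are points of a Polish space, countable structures up to isomorphism, or orbits of a Polish group action. By contrast, Rokhlin's theorem [16] classifies the same coins up to equivalence.

*Remark 3.3.* The theorem fails if "smooth" is replaced by "real analytic". Let $f$ be nonconstant and real analytic on $[0,1]$, so that its fibres are finite. For almost every $y$ in its range, the numbers $1/|f'(a)|$ with $f(a)=y$ sum to the density of $f(A)$ at $y$. After normalisation they are the masses of the conditional law of $A$.

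It follows that two such coins are isomorphic exactly when corresponding fibres have the same size for every $y$, and carry the same multiset of values $|f'(a)|$ for almost every $y$. Necessity is the observation just made. For sufficiency, match the points of each fibre in order of $|f'|$, breaking ties from left to right. The criterion is a Borel condition on the pair of functions, since fibre sizes are step functions of $y$ that change only at critical values and at the values at the endpoints.

# Chapter 4. Coarse Grainings

We turn to the other half of Fong's factorisation. Surjectivity cost an extra quantifier in Proposition 1.5. In this chapter we see that the quantifier cannot be removed.

## 4.1 The complexity of coarse graining

**Theorem 4.1.** *If $G$ has an arrow, the existence of a coarse graining is a complete $\mathbf\Sigma^1_3$ quasi-order.*

*Proof.* Let $R$ be a $\mathbf\Sigma^1_3$ quasi-order on $\Omega$. There is a Borel set $D\subseteq\Omega^5$ with
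$$xRy\iff\exists z\,\forall b\,\exists w\ \ (x,z,y,b,w)\in D .$$
Call a triple $(x,z,y)$ *valid* if $\forall b\,\exists w\ (x,z,y,b,w)\in D$. A *walk from $x$* is any sequence $\gamma=(p_0,z_1,p_1,\dots,z_n,p_n)$ in $\Omega$ with $p_0=x$ and $n\ge0$. Its *steps* $(p_{i-1},z_i,p_i)$ need not be valid.

We describe a model $P_x$ by a labelled directed multigraph. The labels are the elements of $(\Omega\times\Omega)\sqcup\{\bullet\}$, which we identify with distinct numbers in $(0,\frac12)$ by a Borel injection. The vertices are the walks from $x$ and two further points $*$ and $o$. The edges are:

* (a) one loop at $*$, labelled $\bullet$;
* (b) one edge from $*$ to $o$ with each label;
* (c) one edge labelled $\bullet$ for each ordered pair of distinct vertices other than $o$;
* (d) one edge from $\gamma$ to $o$ labelled $(p_n,b)$, for each walk $\gamma$, each $b$, and each tuple $(w_1,\dots,w_n)$ with $(p_{i-1},z_i,p_i,b,w_i)\in D$ for all $i$.

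Let $P_xA$ be the set of edges and $P_xB$ the set of vertices. The mechanism sends an edge from $s$ to $t$ with label $q$ to $q\delta_s+(1-q)\delta_t$. When $s\ne t$, this measure determines $s$, $t$ and $q$. The prior on $A$ is the point mass at the edge (b) labelled $\bullet$. These models form a family.

Suppose $(x,z,y)$ is valid. Define $\alpha_B\colon P_xB\to P_yB$ by fixing $*$ and $o$, deleting the first step of each walk that begins with $(x,z,y)$, and sending every other walk to $*$. This map is onto.

Define $\alpha_A$ as follows. It fixes the edges (a) and (b). It sends an edge (c) to the edge (c) between the images of its ends, or to the loop if both images are $*$. It sends an edge (d) of a shortened walk to the edge obtained by forgetting $w_1$. It sends any other edge (d) to the edge (b) with the same label. Then (1) holds, and every edge of kind (a), (b) or (c) is attained. Every edge (d) is attained too, since validity supplies a $w_1$ for each $b$. So we have a coarse graining.

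Conversely, let $\alpha\colon P_x\to P_y$ be a coarse graining. It preserves the prior, so $\alpha_B$ fixes $*$ and $o$. Let $\gamma_0=(y)$ be the walk of length zero. At most one walk is sent to $\gamma_0$, because an edge (c) between two such walks would have to be sent to a loop at $\gamma_0$.

For every $b$ there is an edge from $\gamma_0$ to $o$ labelled $(y,b)$. By (1), a preimage of this edge has the same label, and its source is sent to $\gamma_0$. The preimage is thus an edge (d), and its source $\gamma$ is the same for every $b$. So $\gamma$ runs from $x$ to $y$, and each of its steps has a witness for every $b$. All the steps are valid, and hence $xRy$. ∎

## 4.2 Application: a question that ZFC does not settle

For smooth coins the extra quantifier has a concrete consequence. We use two classical results; see Jech [10, Chapters 13, 15 and 25]. First, the constructible points of $\Omega$ form a lightface $\Sigma^1_2$ set. Second, if ZFC is consistent, it is consistent with each of the statements "every real is constructible" and "only countably many reals are constructible".

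**Theorem 4.2.** *There are computable $C^\infty$ functions $f,g\colon[0,1]\to[\frac14,\frac12)$ for which ZFC proves that $P_f$ and $P_g$ are equivalent, and that:*

1. *if every real is constructible, there is no coarse graining $P_f\to P_g$;*
2. *if only countably many reals are constructible, there is a coarse graining $P_f\to P_g$.*

*Hence, if ZFC is consistent, it does not decide whether this coarse graining exists.*

*Proof.* The set $\Lambda$ of constructible well-founded codes is lightface $\Sigma^1_2$. Using $x_b$ as the existential witness, we obtain an effectively closed bundle $F\subseteq\Omega\times\mathcal N$ such that
$$S\in\Lambda\iff\text{the fibre of }F\text{ over some }b\text{ with }S_b=S\text{ is empty}. \tag{3}$$

Both $(F\times\Omega)^\sharp$ and $\mathrm{Ev}^\sharp$ are isomorphic to effectively closed sub-bundles of $\Omega\times\mathcal N$. For the first, interleave coordinates and tag the two summands. For the second, record at each node its value, its least child, and its least child of value $0$, with a marker when there is no such child. These data are determined by the evaluation, and their correctness is an effectively closed condition.

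Identify $\mathcal N$ with $\Omega_\infty$. Each of these sets is then the trace of an effectively closed subset of $\Omega\times\Omega$, and such a subset is the set of branches of a computable pair tree. So there are computable $U,U'$ presenting $F\times\Omega$ and $\mathrm{Ev}$. Put $f=f_U$ and $g=f_{U'}$. By Proposition 3.1 the coins are equivalent, and a coarse graining exists exactly when there is a surjective bundle map
$$\theta\colon(F\times\Omega)^\sharp\to\mathrm{Ev}^\sharp .$$

Suppose every real is constructible, and let $\theta$ be any bundle map. Let $g_n(b)$ be the output of $\theta(b,n)$ if this is an evaluation, and the zero sequence otherwise. The code $S$ given by Lemma 2.1 lies in $\Lambda$. By (3), there is a $b$ with $S_b=S$ over which the domain of $\theta$ has only the points $(b,n)$. None of these is sent to the evaluation over $b$, so $\theta$ is not surjective.

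Suppose instead that only countably many reals are constructible, and list $\Lambda$ as $S^0,S^1,\dots$. Define $\theta$ on the fibre over $b$ as follows:

* send $(w,t)\in F\times\Omega$ to the evaluation $t$, if $t$ is an evaluation of $S_b$ at $b$;
* send $(b,2n)$ to the added point $(b,n)$;
* send $(b,2n+1)$ to the evaluation of $S^n$ at $b$, if $S_b=S^n$;
* send everything else to the added point $(b,0)$.

This is Borel, and it attains every added point. If the fibre of $F$ over $b$ is nonempty, the first rule attains every evaluation over $b$. If it is empty, then $S_b\in\Lambda$ by (3), and the third rule attains the unique evaluation. So $\theta$ is surjective. ∎

# Chapter 5. The Induced Bayesian Networks

The distinctions drawn so far concern inputs of probability zero. A mechanism must respond to these, but a Bayesian network forgets them. We now forget them too, as [7] proposes. The complexity drops, although a classification by points remains impossible.

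## 5.1 Equivalence and group actions

We use the familiar device of recording several maps in one coupling by giving them different weights. Given a probability space $X$ and Borel maps $m_0,\dots,m_r\colon X\to Y$, their *mixture* is the model of $A\to B$ with cause $X$, effect $Y$ and mechanism
$$x\longmapsto\frac1{2^{r+1}-1}\sum_{i=0}^r2^i\,\delta_{m_i(x)} .$$

**Lemma 5.1.** *A pair $(\alpha,\beta)$ is an almost morphism from the mixture of $m_0,\dots,m_r$ to that of $m'_0,\dots,m'_r$ exactly when $\alpha$ preserves measure and $\beta m_i=m'_i\alpha$ almost everywhere for each $i$.*

*Proof.* Under $\sum_i2^i\delta_{y_i}$, the mass of a point $y$, written in binary, lists the indices $i$ with $y_i=y$. So this measure determines the tuple $(y_i)$. Now apply (1). ∎

By an *action* of the free group $F_r$ we mean a shift-invariant probability measure on $\Omega^{F_r}$. Every measure-preserving action on a standard Borel probability space is conjugate to one of these.

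**Theorem 5.2.** *On every family of models, equivalence reduces to conjugacy of $F_2$-actions. If $G$ has an arrow, conjugacy of $F_2$-actions reduces to equivalence on some family. In that case equivalence is not Borel, and does not reduce to isomorphism of countable structures.*

*Proof.* Given an action of $F_r$, take the mixture of the identity and the $r$ generators. A conjugacy gives an equivalence of mixtures. Conversely, if $(\alpha,\beta)$ is an equivalence, Lemma 5.1 gives $\beta=\alpha$ almost everywhere, and then shows that $\alpha$ intertwines the generators. So conjugacy of $F_r$-actions reduces to equivalence of models of $A\to B$.

Now let $P$ be a model of any $G$, and let $\Gamma$ be the free group on $V$. We use a tree-indexed Markov chain, a standard construction; see [5]. The vertices of the tree are the elements $\gamma\in\Gamma$ and the cosets $\gamma\langle v\rangle$, with each element joined to the cosets that contain it. Label the identity by a sample $X$ of $P[V]$, and proceed outwards. A coset of $\langle v\rangle$ receives the $v$-coordinate of the preceding label. An element following such a coset receives a fresh sample of $P[V]$, conditioned on that coordinate.

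The labels at the ends of an edge $\{\gamma,\gamma\langle v\rangle\}$ have the law of $(X,X_v)$, whichever end is generated first. So moving the root across an edge does not change the law of the labelling. This law is therefore invariant under left translation, and defines an action of $\Gamma$. On a family the action depends on $P$ in a Borel way, since the conditionals can be taken as martingale limits along finite clopen partitions.

The generator $v$ fixes the vertex $\langle v\rangle$ and shifts the branches at that vertex, which are indexed by $\mathbb Z$. Given $X_v$, these branches are independent and identically distributed. Bernoulli shifts are ergodic, so the $v$-invariant $\sigma$-algebra is generated by $X_v$ modulo null sets.

A conjugacy between two such actions matches these invariant $\sigma$-algebras for all $v$ at once. It thus induces maps $\alpha_v$, invertible modulo null sets, whose product preserves the joint law. Conversely, an equivalence applied to every label is a conjugacy. So equivalence reduces to conjugacy of $F_{|V|}$-actions. Following this by the mixture construction, and then by the tree construction for $A\to B$, reduces it to conjugacy of $F_2$-actions.

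Finally, Hjorth [9] proved that conjugacy of invertible measure-preserving transformations of $[0,1]$ is not Borel and does not reduce to isomorphism of countable structures. Letting the second generator act trivially transfers both statements to $F_2$. ∎

In particular, no standard Borel space can serve as a moduli space for the models of such a $G$ up to equivalence, if families are to have Borel classifying maps.

## 5.2 Almost morphisms

One might try identifying two models whenever there are almost morphisms in both directions. Our last result shows that this does not help. We use the theorem of Calderoni and Thomas [2] that every analytic quasi-order reduces to embeddability of countable torsion-free abelian groups.

**Theorem 5.3.** *If $G$ has an arrow, the existence of an almost morphism is a complete $\mathbf\Sigma^1_1$ quasi-order. Hence the existence of almost morphisms in both directions is a complete $\mathbf\Sigma^1_1$ equivalence relation.*

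*Proof.* Let $\Gamma$ be an abelian group with underlying set $\mathbb N$, and let $\hat\Gamma\subseteq\mathbb T^{\mathbb N}$ be its compact dual. Give $\hat\Gamma\times\hat\Gamma$ Haar measure, and let $Q_\Gamma$ be the mixture of the maps sending $(x,y)$ to $x$, to $y$ and to $xy$. These models form a family, since the Fourier coefficients of Haar measure are Borel in $\Gamma$.

By Lemma 5.1, an almost morphism $Q_\Gamma\to Q_\Delta$ amounts to a measure-preserving $\beta\colon\hat\Gamma\to\hat\Delta$ with $\beta(xy)=\beta(x)\beta(y)$ for almost all $(x,y)$. The dual of an embedding $\Delta\to\Gamma$ is such a map.

Conversely, suppose $\beta$ is given. View $\chi\in\Delta$ as a character of $\hat\Delta$, and put $h=\chi\circ\beta$. Since $|h|=1$, some $\gamma\in\Gamma$ has Fourier coefficient $\hat h(\gamma)\ne0$. Multiply $h(xy)=h(x)h(y)$ by $\overline{\gamma(y)}$ and integrate over $y$. This gives $\gamma(x)\hat h(\gamma)=h(x)\hat h(\gamma)$, so $h=\gamma$ almost everywhere.

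The assignment $\chi\mapsto\gamma$ is thus a homomorphism $\Delta\to\Gamma$. It is injective, because $\beta$ preserves measure and nontrivial characters have mean zero. Hence an almost morphism $Q_\Gamma\to Q_\Delta$ exists exactly when $\Delta$ embeds in $\Gamma$. Applying [2] to the reverse of a given analytic quasi-order gives the lower bound, and Proposition 1.5 gives the upper bound. ∎

# Further Directions

We have seen that, once there is a causal arrow, the standard Borel models admit no Borel classification by points, either up to isomorphism or up to equivalence. A moduli theory must therefore restrict the models it covers. Our results leave finite models untouched, and Remark 3.3 suggests real analytic mechanisms as a larger class worth examining. We have treated these only for a single coin.

The models of Theorem 4.1 are not smooth, and we have not found the exact complexity of coarse graining among smooth coins. In view of Theorem 4.2, the answer may depend on the axioms of set theory.

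Finally, [7] allows all countably generated measurable spaces. Our lower bounds hold in that category, since the standard Borel models form a full subcategory of it. Our upper bounds use the standard Borel assumption, and it is less clear how the complexity of the remaining models should be measured.
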